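# Lattice Equivariance: The Exact Approximation Power of Fourier Attention at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier attention layer applies one shared MLP to all Fourier coefficients of its input. Hao et al. (2024) state that networks of such layers, given a positional encoding, approximate continuous operators between Sobolev spaces in $L^2$. In this paper, we determine exactly what these networks approximate, with any positional encoding or with none. A continuous operator is approximable if and only if it respects the subgroups of the frequency lattice and the isomorphisms between them. In that case two layers suffice, with affine lifting and projection, and the error is measured in the full Sobolev norm of the output. Two layers are necessary in general. As a consequence, we characterize the encodings that make the model universal. Above the Sobolev embedding threshold, we also find the minimal depth for every encoding and show that one set of weights serves all fine meshes.

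## 1 Introduction

Fourier attention is the token mixer of the operator transformer DPOT (Hao et al., 2024), and it descends from AFNO (Guibas et al., 2021). A Fourier neural operator has separate weights for each frequency. Fourier attention shares its weights, so it sees the value of a Fourier coefficient but not the frequency that carries it.

Theorem 3.1 of Hao et al. (2024) asserts that the model is nevertheless universal: a continuous operator $\mathcal G:H^s\to H^{s'}$, with $s,s'>0$, can be approximated in $L^2$ uniformly on a compact set. The argument given there works on one fixed mesh. It uses a nonlinear lifting and a positional encoding whose discrete Fourier transform numbers all frequencies of that mesh. This encoding supplies exactly the information that weight sharing removes. The argument therefore leaves open what the layers can compute by themselves, which encodings work, and whether derivatives can be approximated.

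**Our approach:** We show that the layers can reconstruct the frequency lattice from the input. The first layer groups frequencies by the values of their coefficients and forms high powers of the resulting trigonometric polynomials. The second layer reads these powers at a few very high frequencies, whose digits in a prime base list all the relevant frequencies. This recovers every additive relation among them. Our contributions are as follows.

- We give a necessary and sufficient condition for an operator to be approximable by Fourier attention. Every continuous operator that can be reached in $L^2$ at any depth can be reached in $H^{s'}$ at depth two, and this depth is optimal (Theorem 3.2 and Proposition 4.1).
- We characterize the universal positional encodings and, for $s,s'>d/2$, their minimal depths (Theorem 3.3). The single channel $\sum_j j\sin x_j$ already gives the theorem of Hao et al. on the continuum, with $H^{s'}$ in place of $L^2$.

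## 2 Related Work

We review universality results first, and then the sources of our tools.

### 2.1 Universality of Neural Operators

Kovachki et al. (2021) prove that Fourier neural operators are universal in Sobolev norms. Lanthaler et al. (2023) show that one spatial average suffices when the lifting and projection are nonlinear and receive the position. Wen and Mishra (2026) and Abdeljawad and Rezoug (2026) carry this principle over to other architectures. Furuya et al. (2026) treat transformers acting on graphs of functions. In these results, the network is told the position or the frequency. The one-layer case of our Theorem 3.3 is an analogue of the result of Lanthaler et al. Our main contribution concerns the case where such information is partial or absent.

For finitely many tokens, Alberti et al. (2023) prove the permutation-equivariant universality on which Hao et al. rely. Cheng et al. (2025) give sufficient conditions for $L^p$ universality under a permutation group. Here the approximation is uniform on compact sets of functions, and the symmetries include non-invertible maps of the torus.

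### 2.2 Algebraic and Spectral Tools

Alternating products with coefficientwise operations is the basic technique of Schur ring theory. Our use of $p$-th powers modulo $p$ comes from Schur's multiplier theorem (Wielandt, 1964, Theorem 23.9), which Bastian et al. (2018) applied to torsion-free groups. We combine it with the Laplace method behind the local limit theorem for random walks.

Related rigidity questions are studied by Löh (2012) for Cayley graphs and by Belmans et al. (2026) for lattice walks. Our weighted average over isomorphisms is in the spirit of frame averaging (Puny et al., 2022; Dym et al., 2024). One of our lower bounds uses isospectral flat tori (Schiemann, 1990; Nilsson et al., 2023).

## 3 Main Results

### 3.1 Model Architecture

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized measure. Write $e_k(x)=e^{ik\cdot x}$, $\hat z(k)=\int z\,\overline{e_k}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. Then $\|z\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|\hat z(k)|^2$.

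We use the formal model of Hao et al. (2024, Appendix C), posed on the torus. A *DPOT of depth $L$* is a map $\mathcal N=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R$, where

$$
\mathcal L_l z=z+M_l\circ\mathcal A_{\kappa_l}z,\qquad 
\mathcal A_\kappa z=\operatorname{Re}\sum_{k\in\mathbb Z^d}\kappa(\hat z(k))\,e_k .
$$

The lifting $\mathcal Ru=R\circ u$ and the projection $\mathcal Qz=Q\circ z$ are pointwise and affine. The maps $M_l:\mathbb R^{d_h}\to\mathbb R^{d_h}$ and $\kappa_l:\mathbb C^{d_h}\to\mathbb C^{d_h}$ are real MLPs with one hidden layer, with $\mathbb C$ identified with $\mathbb R^2$. Widths are arbitrary. The activation is a fixed smooth, Lipschitz, non-polynomial function, such as GELU. We require $\kappa_l(0)=0$, so that the series converges in $L^2$.

In a *generalized DPOT*, the maps $R,Q,M_l,\kappa_l$ are arbitrary Lipschitz maps with $\kappa_l(0)=0$. A network *with positional encoding* $P\in H^s(\mathbb T^d;\mathbb R^{d_p})$ is a map $u\mapsto\mathcal N(u,P)$.

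The same weights define a network $\mathcal N^{(n)}$ on the regular mesh with $n^d$ points. There the integral defining $\hat z(k)$ becomes a mesh average, and $k$ runs over $I_n=\mathbb Z^d\cap(-n/2,n/2]^d$. We write $\|\cdot\|_n$ for the root mean square over the mesh.

### 3.2 Lattice Equivariance

The *spectrum* of $u$ is $\{k:\hat u(k)\neq0\}$. Let $\Lambda(u)$ be the subgroup of $\mathbb Z^d$ that it generates. If $T:\Lambda\to\mathbb Z^d$ is an injective homomorphism and $g$ has spectrum in the subgroup $\Lambda$, set

$$T_*g=\sum_{k\in\Lambda}\hat g(k)\,e_{Tk}.$$

Let $\operatorname{Iso}(u,v)$ be the set of injective homomorphisms $T:\Lambda(u)\to\mathbb Z^d$ with $T_*u=v$.

**Definition 3.1.** An operator $\mathcal G$ is *lattice-equivariant on $K$* if, for all $u,v\in K$:

1. the spectrum of $\mathcal G(u)$ lies in $\Lambda(u)$;
2. $\mathcal G(v)=T_*\mathcal G(u)$ for every $T\in\operatorname{Iso}(u,v)$.

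The first condition says that every period of $u$ is a period of $\mathcal G(u)$. If $\Lambda(u)=\mathbb Z^d$, then $T$ is a nonsingular integer matrix and $T_*u(x)=u(T^\top x)$.

### 3.3 Analysis of the Model

**Approximable operators.** The following theorem is proved in Appendix A.

**Theorem 3.2 (Exact approximation power of Fourier attention).** *Let $s>0$ and $s'\ge0$. Let $K\subset H^s(\mathbb T^d;\mathbb R^{d_{in}})$ be compact and $\mathcal G:K\to H^{s'}(\mathbb T^d;\mathbb R^{d_{out}})$ be continuous. The following are equivalent.*

*(i) $\mathcal G$ is lattice-equivariant on $K$.*

*(ii) There are generalized DPOTs $\mathcal N_j$, of any depths, with $\mathcal N_j(u)\to\mathcal G(u)$ in $L^2$ for each $u\in K$.*

*(iii) For every $\varepsilon>0$ there is a DPOT $\mathcal N:H^s\to H^{s'}$ of depth two with*

$$\sup_{u\in K}\|\mathcal G(u)-\mathcal N(u)\|_{H^{s'}}\le\varepsilon .$$

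*If $s>d/2$, the network in (iii) can be chosen so that, in addition,*

$$\sup_{u\in K}\|\mathcal N^{(n)}(u)-\mathcal N(u)\|_n=O(n^{d/2-s})\qquad(n\to\infty).$$

Applied to $K\times\{P\}$, the theorem describes the approximable operators for every encoding $P$.

**Universal encodings.** Call $P$ *rigid* if $\Lambda(P)=\mathbb Z^d$ and $\operatorname{Iso}(P,P)=\{I\}$. Let $L(P)$ be the least $L\ge1$ such that depth-$L$ DPOTs with encoding $P$ approximate every continuous $\mathcal G:K\to H^{s'}$ uniformly in $H^{s'}$, for every compact $K\subset H^s$. Put $L(P)=\infty$ if there is no such $L$. The next two results are proved in Appendix B.

**Theorem 3.3 (Universality and minimal depth).** *Let $s>0$ and $s'\geq 0$. If $P$ is rigid, then $L(P)\le2$. Otherwise universality fails at every depth, even in $L^2$. If $s,s'>d/2$, then*

$$
L(P)=\begin{cases}
1&\text{if }\hat P\text{ is injective on }\mathbb Z^d\setminus\{0\},\\
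2&\text{if }P\text{ is rigid and }\hat P\text{ is not injective on }\mathbb Z^d\setminus\{0\},\\
\infty&\text{if }P\text{ is not rigid.}
\end{cases}
$$

The implemented DPOT adds its encoding to the input. In that setting an arbitrarily small encoding is enough.

**Corollary 3.4 (Additive encodings).** *Let $s>0$, $s'\ge0$, and let $K\subset H^s$ be compact. For all $P$ in a dense $G_\delta$ subset of $H^s(\mathbb T^d;\mathbb R^{d_{in}})$, every continuous $\mathcal G:K\to H^{s'}$ is a uniform $H^{s'}$ limit of maps $u\mapsto\mathcal N(u+P)$ with $\mathcal N$ of depth two.*

## 4 Examples

**A one-channel encoding.** The function $P(x)=\sum_{j=1}^d j\sin x_j$ has $2d$ distinct nonzero coefficients, located at the signed unit vectors. It is therefore rigid, although it does not separate points. Theorem 3.3 then gives the statement of Hao et al. in the stronger norm, with an affine lifting and an encoding that depends only on $d$.

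**Removing the encoding.** The dilation $u\mapsto u(2\,\cdot)$ is lattice-equivariant, so it can be approximated without an encoding. The heat flow at a positive time cannot be, once $K$ contains $\cos x_1$ and $\cos2x_1$, because it damps these isomorphic inputs differently.

**Removing a layer.** Depth two in Theorem 3.2 is optimal. In general, a nonlinear lifting does not change this. The proof is in Appendix B.

**Proposition 4.1.** *In each of the following cases there are a finite set $K$ of smooth scalar functions and a lattice-equivariant $\mathcal G:K\to C^\infty$ that the stated networks cannot approximate:*

*(a) for $d\ge1$, DPOTs of depth one, in $L^2$;*

*(b) for $d\ge4$ and $s'>d/2$, generalized DPOTs of depth one with smooth $R$, in $H^{s'}$.*

## 5 Conclusion

Sharing weights across frequencies imposes lattice equivariance and no other restriction on approximation. Two layers reach the whole class. A positional encoding makes the model universal exactly when its spectrum generates the frequency lattice and it has no lattice symmetry.

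## A Proof of the Exact Approximation Theorem

### A.1 Preliminaries and Definitions

We use one result from approximation theory.

**Theorem A.1** (Pinkus, 1999, Theorem 4.1). *For a smooth non-polynomial activation and every integer $r\geq0$, one-hidden-layer MLPs approximate any $C^r$ function, together with its derivatives of order at most $r$, uniformly on compact sets.*

**Definition A.2 (Ideal block).** An *ideal block* is a map $z\mapsto\phi\circ\mathcal A_\kappa z$, with any numbers of channels, where $\phi$ and $\kappa$ are smooth and $\kappa$ vanishes near $0$.

Ideal blocks can run in parallel. They can also read and write complex functions stored as two real channels, since $\hat f=\widehat{\operatorname{Re}f}+i\,\widehat{\operatorname{Im}f}$ and $\operatorname{Im}\zeta=\operatorname{Re}(-i\zeta)$.

**Lemma A.3 (Realization).** *Let $s>0$, let $K\subset H^s$ be bounded, and let $r\ge s$ be an integer. A pointwise affine map followed by $L\ge1$ ideal blocks can be approximated in $C^r$, uniformly on $K$, by DPOTs of depth $L$. These DPOTs map $H^s$ into $C^r$, and their hidden states are bounded in $H^s$ on $K$.*

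*Proof.* Fix an integer $\mu$ with $s\mu>r+d$. We first claim that, for smooth $\kappa$ vanishing near $0$ and $A>0$, there are MLPs $\kappa_n$ with

$$|\kappa_n(\zeta)-\kappa(\zeta)|\le o(1)\,|\zeta|^\mu\quad\text{uniformly for }|\zeta|\le A.\tag{1}$$

Let $\mathcal J$ send a function to its derivatives of order less than $\mu$ at $0$. The MLPs form a linear space. By Theorem A.1, its image under $\mathcal J$ is dense in a finite-dimensional space, so it is that whole space. Let $\mathcal E$ be a linear right inverse with values in the MLPs.

Take MLPs $\kappa_n'\to\kappa$ in $C^\mu$ on the ball, and put $\kappa_n=\kappa_n'-\mathcal E\mathcal J\kappa_n'$. Since $\mathcal J\kappa=0$, we still have $\kappa_n\to\kappa$ in $C^\mu$. Moreover $\mathcal J\kappa_n=0$, so Taylor's theorem gives (1).

Now consider one block $\phi\circ\mathcal A_\kappa$. Suppose its ideal inputs $y(u)$ are bounded in $H^s$, and that $y_n(u)\to y(u)$ in $H^s$ uniformly on $K$. All their Fourier coefficients are then bounded by $A\langle k\rangle^{-s}$ for some $A$. Thus $\kappa$ annihilates all frequencies outside one finite set. It follows that $\mathcal A_\kappa y$ is bounded in $C^r$ and that $\mathcal A_\kappa y_n\to\mathcal A_\kappa y$ in $C^r$, uniformly on $K$. By (1),

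$$\|\mathcal A_{\kappa_n}y_n-\mathcal A_\kappa y_n\|_{C^r}\le o(1)\sum_k\langle k\rangle^{r-s\mu}\to0.$$

Take MLPs $M_n\to\phi$ in $C^r$ on a ball containing all the values involved. The chain rule gives $M_n\circ\mathcal A_{\kappa_n}y_n\to\phi\circ\mathcal A_\kappa y$ in $C^r$, uniformly on $K$, with bounded limit. Since $C^r\hookrightarrow H^s$, we can continue with the next block.

To fit the residual form, use $L+1$ groups of channels, padded with zeros as needed. The lifting fills group $0$ and sets the others to zero. Layer $l$ reads group $l-1$ and writes to group $l$. The projection reads group $L$. Finally, $\kappa_n(\zeta)=O(|\zeta|^\mu)$ at $0$, so groups $1,\dots,L$ are $C^r$ for every input in $H^s$. ∎

**Definition A.4 (Patterns and types).** A *pattern* is a tuple $C=(C_1,\dots,C_a)$ of finite subsets of $\mathbb Z^d$. Let $\Lambda(C)$ be the group generated by their union, and put

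$$f_C=\Big(\sum_{c\in C_i}e_c\Big)_{i=1}^a .$$

For patterns of equal length, $\operatorname{Iso}(C,D)$ is the finite set of isomorphisms $T:\Lambda(C)\to\Lambda(D)$ with $TC_i=D_i$ for all $i$. The *type* of $k\in\mathbb Z^d$ is

$$t_C(k)=\big(\widehat{m(f_C)}(k)\big)_m ,$$

where $m$ runs over all monomials in $y_1,\bar y_1,\dots,y_a,\bar y_a$, including $m=1$.

Each entry of $t_C(k)$ counts the ways to write $k$ as a sum of elements of prescribed sets $C_i$ or $-C_i$. Hence:

- types have integer entries, and $t_C(k)\ne0$ exactly when $k\in\Lambda(C)$;
- $t_D(Tk)=t_C(k)$ for $T\in\operatorname{Iso}(C,D)$ and $k\in\Lambda(C)$;
- the entry for $m=1$ is $1$ at $k=0$ and $0$ elsewhere;
- the entry of $t_C(0)$ for $m=y_i\bar y_i$ is $|C_i|$.

### A.2 Proof of Theorem 3.2

The implication (iii)⇒(ii) is immediate. Step 1 proves (ii)⇒(i). Steps 2 and 3 solve an exact interpolation problem for patterns. Steps 4 and 5 use it to prove (i)⇒(iii), and Step 6 treats meshes.

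**Step 1.** Necessity.

Let $T:\Lambda\to\mathbb Z^d$ be an injective homomorphism, and let $L^2_\Lambda$ be the closed subspace of functions with spectrum in $\Lambda$. The map $T_*$ is an isometry on $L^2_\Lambda$. It preserves constants, complex conjugation, and products of trigonometric polynomials. Therefore

$$\phi\circ z\in L^2_\Lambda\qquad\text{and}\qquad T_*(\phi\circ z)=\phi\circ T_*z$$

for every polynomial $\phi$ and real trigonometric polynomial $z\in L^2_\Lambda$. The Weierstrass theorem extends this to continuous $\phi$. For Lipschitz $\phi$, density extends it to all real $z\in L^2_\Lambda$.

Since $\kappa(0)=0$, the mixer $\mathcal A_\kappa$ also preserves $L^2_\Lambda$ and commutes with $T_*$. So every generalized DPOT is lattice-equivariant. Both conditions of Definition 3.1 pass to pointwise $L^2$ limits.

**Step 2.** A frequency whose type determines the pattern.

**Lemma A.5.** *To each pattern $C$ one can assign an inner product $\langle\cdot,\cdot\rangle_C$ on the real span of $\Lambda(C)$ with the following property. If $k\in\Lambda(C)$, $t_D(0)=t_C(0)$ and $t_D(l)=t_C(k)$, then $\langle l,l\rangle_D=\langle k,k\rangle_C$.*

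*Proof.* Let $F_n=\exp(n\operatorname{Re}\sum_i f_{C,i})$. Expanding the exponential shows that $\hat F_n(k)/\hat F_n(0)$ is determined by $t_C(k)$ and $t_C(0)$. It suffices to prove that

$$q_C(k)=\lim_{n\to\infty}2n\big(1-\hat F_n(k)/\hat F_n(0)\big)$$

exists on $\Lambda(C)$ and is a positive definite quadratic form.

Types depend only on the group $\Lambda(C)$ and its subsets $C_i$. After choosing a basis, we may therefore assume $\Lambda(C)=\mathbb Z^{d'}$ and work on $\mathbb T^{d'}$. The case $d'=0$ is trivial. Otherwise put

$$E(x)=\sum_i\sum_{c\in C_i}(1-\cos c\cdot x),\qquad H=\sum_i\sum_{c\in C_i}cc^\top .$$

The elements $c$ generate $\mathbb Z^{d'}$, so $E$ vanishes only at $0$, and its Hessian $H$ there is positive definite. Hence $E(x)\ge\lambda|x|^2$ on $[-\pi,\pi]^{d'}$ for some $\lambda>0$. Since $E$ is even, the substitution $x=y/\sqrt n$ and dominated convergence give

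$$
2n\Big(1-\frac{\hat F_n(k)}{\hat F_n(0)}\Big)
=\frac{\int 2n(1-\cos k\cdot x)\,e^{-nE(x)}dx}{\int e^{-nE(x)}dx}
\longrightarrow\frac{\int (k\cdot y)^2e^{-y^\top Hy/2}dy}{\int e^{-y^\top Hy/2}dy}=k^\top H^{-1}k .\qquad∎
$$

**Lemma A.6.** *Let $C$ be a pattern, $\mathcal D$ a finite family of patterns of the same length, and $B\subset\Lambda(C)$ a finite set. There is $k^*\in\Lambda(C)$ such that, for every $b\in B$ and every $D\in\mathcal D$ with $t_D(0)=t_C(0)$, the map*

$$\operatorname{Iso}(C,D)\to\{l:t_D(l)=t_C(k^*+b)\},\qquad T\mapsto T(k^*+b)$$

*is a bijection.*

*Proof.* List all pairs $(c,i)$ with $c\in C_i$ as $(c_j,i_j)$, $1\le j\le J$. Put $n_j=2^j-1$ for $0\le j\le J$. The sums $n_i+n_j$ with $i\le j$ are pairwise distinct.

For each $b\in B$, choose a monomial $m_b$ with $\nu_b:=\widehat{m_b(f_C)}(b)>0$. Let $X$ be a finite set containing all $D_i$ and the spectra of all $m_b(f_D)$, for $D\in\mathcal D\cup\{C\}$. For $c_0=b\in B$, $D\in\mathcal D$ and $\xi_0,\dots,\xi_J\in X\cap\Lambda(D)$, consider the real polynomial

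$$\sum_{i,j=0}^J\big(\langle c_i,c_j\rangle_C-\langle\xi_i,\xi_j\rangle_D\big)\,\lambda^{n_i+n_j}.\tag{2}$$

There are finitely many such polynomials. Choose a prime $p$ larger than all real roots of the nonzero ones, all $\nu_b$, and $2\max_{\xi\in X}|\xi|_\infty$. Define

$$k^*=\sum_{j=1}^Jp^{n_j}c_j .$$

An expansion $\sum_{j=0}^Jp^{n_j}\xi_j$ with digits in $X$ determines its digits. Indeed, the lowest nonzero difference between the digits of two expansions would be divisible by $p$, while its sup norm is less than $p$.

If $T\in\operatorname{Iso}(C,D)$, then $T(k^*+b)$ has the required type. Its digits $Tb,Tc_1,\dots,Tc_J$ lie in $X$ and determine $T$. So the map is well defined and injective.

For surjectivity, let $t_D(l)=t_C(k^*+b)$, and take the monomial $m=m_b\prod_{j=1}^Jy_{i_j}^{\,p^{n_j}}$. The Frobenius congruence gives, coefficientwise,

$$m(f_D)\equiv m_b(f_D)\prod_{j=1}^J\ \sum_{\xi\in D_{i_j}}e_{p^{n_j}\xi}\pmod p,\tag{3}$$

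and the same holds for $C$. By uniqueness of digits, the coefficient of $m(f_C)$ at $k^*+b$ is congruent to $\nu_b$, which is nonzero modulo $p$. The coefficient of $m(f_D)$ at $l$ is the same integer. By (3),

$$l=\sum_{j=0}^Jp^{n_j}\xi_j\qquad\text{with }\xi_0\in X\cap\Lambda(D)\text{ and }\xi_j\in D_{i_j}\text{ for }j\ge1 .$$

Lemma A.5 says that the corresponding polynomial (2) vanishes at $\lambda=p$. By the choice of $p$, it vanishes identically. Since the exponents $n_i+n_j$ are distinct, $(c_j)_{j=0}^J$ and $(\xi_j)_{j=0}^J$ have the same Gram matrix.

Both inner products are positive definite, so the two tuples satisfy the same linear relations. Thus $Tc_j=\xi_j$, $0\le j\le J$, defines an injective homomorphism on $\Lambda(C)$. It satisfies $TC_i\subset D_i$, and $t_D(0)=t_C(0)$ gives $|D_i|=|C_i|$. Hence $T\in\operatorname{Iso}(C,D)$ and $l=T(k^*+b)$. ∎

**Step 3.** Exact interpolation on patterns.

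**Lemma A.7.** *Let $C$ and $\mathcal D$ be as in Lemma A.6, and let $g$ be a real vector-valued trigonometric polynomial with spectrum in $\Lambda(C)$. There are a polynomial map $\phi$ and an ideal block $\mathcal B$ such that*

$$\mathcal B(\phi\circ f_D)=\sum_{T\in\operatorname{Iso}(C,D)}T_*g\qquad\text{for all }D\in\mathcal D .$$

*Proof.* Denote the right side by $h_D$. Let $\Gamma=\operatorname{Iso}(C,C)$ and $h=\sum_{U\in\Gamma}U_*g$. For each $T\in\operatorname{Iso}(C,D)$ we have $\operatorname{Iso}(C,D)=T\Gamma$, and so $T_*h=h_D$.

Let $S$ be the spectrum of $h$. Let $B_0$ consist of all sums of fewer than $|\Gamma|$ elements of $\bigcup_iC_i$, allowing repetitions and the empty sum. Take $k^*$ from Lemma A.6 for $B=B_0\cup(B_0+S)$.

*Selecting frequencies.* For $k\in\{0\}\cup(k^*+B)$, define

$$\Psi_k^D=\sum_{l:\ t_D(l)=t_C(k)}e_l .$$

Finitely many monomials decide all the equalities $t_D(l)=t_C(k)$ that occur here. To see this, first choose for each $k$ a monomial whose entry in $t_C(k)$ is nonzero. Only finitely many pairs $(D,l)$ match this entry. Then add one separating monomial for each false match.

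Let $\phi$ list the chosen monomials. The vectors $\widehat{\phi\circ f_D}(l)$ have integer entries, and $\widehat{\phi\circ f_C}(k)$ is a nonzero integer vector. Take a smooth bump of radius $1/2$ with value $1$ at that vector. It vanishes near $0$, and using it as a frequency map produces $\Psi_k^D$. So one mixer computes all the functions $\Psi_k^D$.

The function $\Psi_0^D$ is the constant $1$ if $t_D(0)=t_C(0)$, and $0$ otherwise. Write $\Phi_b=\Psi^D_{k^*+b}$. When $\Psi_0^D=1$, Lemma A.6 gives $\Phi_b=\sum_{T\in\operatorname{Iso}(C,D)}e_{T(k^*+b)}$. Consequently, for $b\in B_0$,

$$\sum_{k\in S}\hat h(k)\,\Phi_{b+k}=\sum_T (T_*h)\,e_{T(k^*+b)}=h_D\,\Phi_b .\tag{4}$$

*Dividing by $\Phi_b$.* Suppose $\operatorname{Iso}(C,D)\neq\emptyset$. We claim that the functions $\Phi_b$, $b\in B_0$, have no common zero. Fix $x$. Each $T$ defines a character $k\mapsto e_{Tk}(x)$ of $\Lambda(C)$. Grouping equal characters, we get

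$$\Phi_b(x)=\sum_{j=1}^{N}w_j\,\chi_j(k^*)\chi_j(b),$$

where $1\le N\le|\Gamma|$, the $\chi_j$ are distinct, and $w_j\ge1$. For $j\ge2$, choose $c^{(j)}\in\bigcup_iC_i$ with $\chi_j(c^{(j)})\ne\chi_1(c^{(j)})$. Expand

$$\prod_{j\ge2}\big(e_{c^{(j)}}-\chi_j(c^{(j)})\big)=\sum_{b\in B_0}\alpha_be_b .$$

Then

$$\sum_{b\in B_0}\alpha_b\Phi_b(x)=w_1\chi_1(k^*)\prod_{j\ge2}\big(\chi_1(c^{(j)})-\chi_j(c^{(j)})\big)\ne0,$$

which proves the claim.

By compactness, there is $\delta_*>0$ with $\sum_{b\in B_0}|\Phi_b(x)|^2\ge\delta_*$ for all $x$ and all such $D$. Choose a smooth $\theta$ with $\theta(t)=1/t$ for $t\ge\delta_*$. Let the pointwise map of $\mathcal B$ output

$$\operatorname{Re}\Big[\Psi_0^D\ \theta\Big(\sum_{b\in B_0}|\Phi_b|^2\Big)\sum_{b\in B_0}\overline{\Phi_b}\sum_{k\in S}\hat h(k)\,\Phi_{b+k}\Big].$$

If $\operatorname{Iso}(C,D)\ne\emptyset$, this equals $h_D$ by (4). Otherwise either $\Psi_0^D=0$ or all $\Phi_b$ vanish, and the output is $0=h_D$. ∎

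**Step 4.** A local model of the operator.

Assume (i), and fix $\varepsilon>0$. Choose $A$ with $|\hat u(k)|\le A\langle k\rangle^{-s}$ for all $u\in K$.

**Lemma A.8.** *For each $w\in K$ there are $\delta>0$ and a real trigonometric polynomial $g$, with spectrum in $\Lambda(w)$, such that the following holds. If $u\in K$ and $T:\Lambda(w)\to\mathbb Z^d$ is an injective homomorphism, then*

$$\sup_l|\hat u(l)-\widehat{T_*w}(l)|\le\delta\quad\Longrightarrow\quad\|\mathcal G(u)-T_*g\|_{H^{s'}}<\varepsilon .$$

*Proof.* Choose a finite subset $S_0$ of the spectrum of $w$ that generates $\Lambda(w)$, and $\delta_0>0$ with $|\hat w|\ge2\delta_0$ on $S_0$. If the supremum is at most $\delta_0$, then $A\langle Tk\rangle^{-s}\ge\delta_0$ for $k\in S_0$. So $T$ lies in a finite set $\mathcal T$ that does not depend on $u$.

For $T\in\mathcal T$ with $T_*w\in K$, equivariance gives $T_*\mathcal G(w)=\mathcal G(T_*w)\in H^{s'}$. Let $g$ be the truncation of $\mathcal G(w)$ to the frequencies $|k|\le N$. For large $N$, we have $\|\mathcal G(T_*w)-T_*g\|_{H^{s'}}<\varepsilon$ for all these finitely many $T$.

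Suppose no $\delta$ works. By compactness there are one $T\in\mathcal T$ and a sequence $u_n\to u$ in $K$ with $\hat u_n\to\widehat{T_*w}$ and $\|\mathcal G(u_n)-T_*g\|_{H^{s'}}\ge\varepsilon$. Then $T_*w=u\in K$, and continuity of $\mathcal G$ contradicts the choice of $g$. ∎

**Step 5.** Assembling two layers.

*Quantization.* Fix $w\in K$, with $\delta$ and $g$ from Lemma A.8. Choose $\tau\in(0,\delta/2)$, different from every $|\hat w(k)|$, so small that $\{k:|\hat w(k)|>\tau\}$ generates $\Lambda(w)$. Let $\zeta_1,\dots,\zeta_a$ be the distinct values of $\hat w$ of norm greater than $\tau$. Put $C_i=\{k:\hat w(k)=\zeta_i\}$, so that $\Lambda(C)=\Lambda(w)$.

Let $Z_0=\{|\zeta|\le\tau\}$. Choose closed balls $Z_i$ about $\zeta_i$, of radius at most $\delta$, so that $Z_0,\dots,Z_a$ are disjoint. The compact set $Y=\hat w(\mathbb Z^d)\cup\{0\}$ lies in the interior of $Z=\bigcup_{i\ge0}Z_i$. Choose smooth real functions $\beta_0,\dots,\beta_a$ as follows:

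- for $i\ge1$, $\beta_i=1$ on $Z_i$ and $\beta_i=0$ on every other $Z_j$;
- $\beta_0=0$ near $Y$ and $\beta_0=1$ outside $Z$.

All of them vanish near $0$. The first mixer computes $f_i[u]=\sum_k\beta_i(\hat u(k))e_k$.

Define the pattern $D(u)$ by $D_i(u)=\{k:\hat u(k)\in Z_i\}$ for $1\le i\le a$. These sets lie in the finite set $\{k:A\langle k\rangle^{-s}>\tau\}$. So $\mathcal D=\{D(u):u\in K\}$ is finite.

*A gate.* Take a smooth $\vartheta\ge0$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Set

$$\gamma(u)=\vartheta\Big(\sum_k\beta_0(\hat u(k))^2\Big).$$

The second mixer can output the constant function $\gamma(u)$. For this, let the first block write the two channels $1$ and $|f_0[u]|^2$. Apply the frequency map $(\zeta,\zeta')\mapsto\beta(\zeta)\vartheta(\operatorname{Re}\zeta')$, where $\beta$ is smooth, $\beta(1)=1$, and $\beta=0$ near $0$. Only frequency $0$ survives, and Parseval's identity gives the value $\gamma(u)$.

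If $\gamma(u)>0$, then every $\hat u(k)$ lies in $Z$, and therefore $(f_1[u],\dots,f_a[u])=f_{D(u)}$. Apply Lemma A.7 to the vector-valued polynomial $(1,g)$, include its map $\phi$ in the first block, and multiply its output by $\gamma(u)$. The two blocks then compute, exactly and for every $u\in K$,

$$\omega_w(u)=\gamma(u)\,|\operatorname{Iso}(C,D(u))|,\qquad V_w(u)=\gamma(u)\sum_{T\in\operatorname{Iso}(C,D(u))}T_*g .$$

*The local error.* Suppose $\gamma(u)>0$ and $T\in\operatorname{Iso}(C,D(u))$. If $l\in D_i(u)=TC_i$, then $\hat u(l)\in Z_i$ and $\widehat{T_*w}(l)=\zeta_i$. For all other $l$, both coefficients have norm at most $\tau$. In either case they differ by at most $\delta$. Lemma A.8 yields

$$\|V_w(u)-\omega_w(u)\,\mathcal G(u)\|_{H^{s'}}\le\varepsilon\,\omega_w(u)\qquad\text{for all }u\in K.\tag{5}$$

*Gluing.* If $u$ is close enough to $w$ in $H^s$, then $\hat u$ is uniformly close to $\hat w$. Hence $\gamma(u)=1$, $D(u)=C$ and $\omega_w(u)\ge1$. By compactness there is a finite set $W\subset K$ with $\sum_{w\in W}\omega_w\ge1$ on $K$. Run the constructions for $w\in W$ in parallel and output

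$$\mathcal N_0(u)=\frac{\sum_{w\in W}V_w(u)}{\sum_{w\in W}\omega_w(u)} .$$

The division is part of the last pointwise map, using a smooth function equal to $1/t$ on $[1,\infty)$. So $\mathcal N_0$ is a composition of two ideal blocks. The denominator is constant in $x$, and (5) gives $\|\mathcal N_0(u)-\mathcal G(u)\|_{H^{s'}}\le\varepsilon$ on $K$.

Lemma A.3, with $r\ge\max(s,s')$, now gives a DPOT of depth two with error at most $2\varepsilon$. This proves (iii).

**Step 6.** Passing to meshes.

Let $s>d/2$. For $z\in H^s$, the discrete coefficient at $k\in I_n$ is $\sum_{l\equiv k\ (\mathrm{mod}\ n)}\hat z(l)$. Since $\kappa$ is Lipschitz and $\kappa(0)=0$, the discrete and continuous mixers differ at each mesh point by at most

$$2\operatorname{Lip}(\kappa)\sum_{l\notin I_n}|\hat z(l)|=O\big(n^{d/2-s}\|z\|_{H^s}\big),$$

where we used the Cauchy–Schwarz inequality. The continuous hidden states are bounded in $H^s$ by Lemma A.3. By Parseval's identity, each discrete layer is Lipschitz in $\|\cdot\|_n$ with a constant independent of $n$. Adding the errors of the two layers gives the stated bound. ∎

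## B Proofs for Encodings and Minimal Depth

### B.1 Proof of Theorem 3.3

Scalar examples are placed in the first input or output channel.

**Rigid encodings.** If $P$ is rigid, then $\Lambda(u,P)=\mathbb Z^d$ for all $u$. An element of $\operatorname{Iso}((u,P),(v,P))$ fixes $P$, so it is the identity and $u=v$. Every operator on $K\times\{P\}$ is therefore lattice-equivariant, and Theorem 3.2 gives $L(P)\le2$.

**Non-rigid encodings.** There is $k\ne0$ such that either $k\notin\Lambda(P)$, or $Tk\ne k$ for some $T\in\operatorname{Iso}(P,P)$. The assignment $(0,P)\mapsto\sin(k\cdot x)$ is then not lattice-equivariant. By Theorem 3.2, it is not approximable in $L^2$.

**Injective coefficients.** Suppose $\hat P$ is injective on $\mathbb Z^d\setminus\{0\}$. It has no zero there, since $\hat P(k)=0$ implies $\hat P(-k)=0$. Lift $(u,P)$ to $(u,P,1)$. The labels $\pi_k=(\hat P(k),\mathbf 1_{k=0})$ are distinct and nonzero, and they tend to $0$.

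Hence there is a smooth $\beta_k$ that equals $1$ at $\pi_k$, vanishes at all other labels, and vanishes near $0$. The frequency maps $(\zeta,\pi)\mapsto(\beta_k(\pi),\beta_k(\pi)\zeta)$ produce $e_k$ and $\hat u(k)e_k$ for any finite set of frequencies. Pointwise multiplication by $\overline{e_k}$ recovers $\hat u(k)$. With $E_Nu=(\hat u(k))_{|k|\le N}$, one ideal block thus computes every map

$$u\mapsto\sum_{j=1}^J\theta_j(E_Nu)\,g_j ,\tag{6}$$

where the $\theta_j$ are smooth and the $g_j$ are real trigonometric polynomials.

By compactness, there is $N$ such that $|E_Nu-E_Nv|<1/N$ implies $\|\mathcal G(u)-\mathcal G(v)\|_{H^{s'}}<\varepsilon$ for $u,v\in K$. Cover $E_NK$ by finitely many open balls of radius $1/N$ with centers $E_Nw_j$, $w_j\in K$. Take a subordinate smooth partition of unity $\theta_j$ on $E_NK$, and take $g_j$ within $\varepsilon$ of $\mathcal G(w_j)$. Then (6) has error at most $2\varepsilon$, and Lemma A.3 gives $L(P)=1$.

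**A repeated coefficient.** Let $s,s'>d/2$, and suppose $\hat P(k)=\hat P(k')$ for distinct nonzero $k,k'$. Put $u=\sin(k\cdot x)$ and $v=\sin(k'\cdot x)$. Consider the involution of $\mathbb Z^d$ that exchanges $k$ with $k'$, exchanges $-k$ with $-k'$, and fixes everything else. It fixes $0$, preserves $\hat P$, and carries $\hat u$ to $\hat v$.

After an affine lifting, the two inputs therefore have the same Fourier coefficients up to order. The mixer series converge absolutely, so they are continuous and agree at $x=0$. Also $u(0)=v(0)$. Every network of depth one thus gives continuous outputs that agree at $0$. Since $H^{s'}\hookrightarrow C^0$, such networks cannot approximate $u\mapsto0$, $v\mapsto1$. Hence $L(P)\ge2$. ∎

### B.2 Proof of Corollary 3.4

The preimage of a compact set under a bounded, non-compact linear operator is closed and has empty interior. We apply this twice.

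For a proper subgroup $\Lambda\subset\mathbb Z^d$, let $\Pi$ be the orthogonal projection of $H^s$ onto the frequencies outside $\Lambda$. It has infinite rank, so it is not compact. If $\Lambda(u+P)=\Lambda$ for some $u\in K$, then $\Pi P$ lies in the compact set $-\Pi K$.

For $T\in GL_d(\mathbb Z)\setminus\{I\}$, the operator $T_*-I$ is bounded on $H^s$. It is not compact: if $Tk\ne k$, the normalized functions $\sin(nk\cdot x)$, $n\geq1$, are orthonormal in $H^s$, and their images have norm at least $1$. If $T_*(u+P)=v+P$ with $u,v\in K$, then $(T_*-I)P$ lies in the compact set $K-T_*K$.

There are countably many $\Lambda$ and $T$. By Baire's theorem, a dense $G_\delta$ set of $P$ avoids all these preimages. For such $P$, the spectrum of every element of $K+P$ generates $\mathbb Z^d$, and the only isomorphisms between these elements are identities. Every operator on $K+P$ is then lattice-equivariant, and Theorem 3.2 applies. ∎

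### B.3 Proof of Proposition 4.1

**(a)** Let $K=\{u\}$ with $u=\cos x_1+\cos2x_1$, and let $\mathcal G(u)=\cos x_1$. This operator is lattice-equivariant, since $\operatorname{Iso}(u,u)$ consists of $\pm I$. For an affine lifting $z=Wu+b$,

$$\mathcal A_\kappa z=\operatorname{Re}\kappa(b)+2\operatorname{Re}\kappa(W/2)\,u .$$

So the output at $x$ is a function of $u(x)$. The square-integrable measurable functions of $u$ form a closed subspace of $L^2$. This subspace does not contain $t=\cos x_1$. Indeed, $u=2t^2+t-1$ is invariant under $t\mapsto-\frac12-t$ on $(-1,\frac12)$, where the law of $t$ has positive density.

**(b)** For every $d\ge4$ there are positive definite matrices $H,H'$ such that the multisets $\{k^\top Hk\}_{k\in\mathbb Z^d}$ and $\{k^\top H'k\}_{k\in\mathbb Z^d}$ agree, while $H\ne T^\top H'T$ for all $T\in GL_d(\mathbb Z)$ (Schiemann, 1990; see Nilsson et al., 2023). Counting lattice points in large ellipsoids gives $\det H=\det H'$.

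Let $\varphi$ be smooth, strictly decreasing on $[0,\rho]$ and zero on $[\rho,\infty)$, with $\rho>0$ small. On $[-\pi,\pi]^d$ set

$$u(x)=\varphi(x^\top H^{-1}x),\qquad v(x)=\varphi(x^\top H'^{-1}x).$$

Both functions have a unique maximum, so they have no nonzero period, and $\Lambda(u)=\Lambda(v)=\mathbb Z^d$. An element $T\in\operatorname{Iso}(u,v)$ would lie in $GL_d(\mathbb Z)$ and satisfy $v(x)=u(T^\top x)$. Comparing the two sides near $0$ would give $H=T^\top H'T$. Hence no such $T$ exists, and $\mathcal G(u)=0$, $\mathcal G(v)=1$ is lattice-equivariant on $K=\{u,v\}$.

For smooth $R$, the substitution $x=H^{1/2}y$ gives

$$\widehat{R\circ u}(k)=R(0)\,\mathbf 1_{k=0}+(\det H)^{1/2}F(k^\top Hk),$$

where $F$ depends only on $R$, $\varphi$ and $d$. The same formula holds for $v$ with $H'$. So the smooth functions $R\circ u$ and $R\circ v$ have the same coefficients up to order, and $u(0)=v(0)$. As in Appendix B.1, the outputs of a network of depth one are continuous and agree at $0$. This rules out approximation in $H^{s'}$ for $s'>d/2$. ∎

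## C Limitations

The results are qualitative. We give no bound on widths or weights, and the high frequencies of Lemma A.6 may require very fine meshes. The characterization concerns the torus. On a single fixed mesh the frequency group has torsion, Step 2 does not apply, and we do not claim the same characterization. Like the formal model of Hao et al., ours omits patch embedding, temporal aggregation and normalization. We make no claim about training.
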